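\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\rint}{r_{\mathrm{int}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\Y}{\mathcal Y}
\newcommand{\dist}{\operatorname{dist}}

\title{An Incomplete Fence Can Be Worse Than None:\\
The Funnel Defect in Certified Code World Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sampling gate tests a code world model only where its random rollouts go,
and one expects a freeze mode to make the region behind it harder to reach.
For a planar ring with a channel of angle $\gamma$, Aguilar Mart\'in proved
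that the probability of entering the hole increases with $\gamma$ up to a
\emph{funnel defect}. He measured this defect to be small and left an a
priori bound open. We show that no nontrivial bound holds uniformly in the
hole radius, time step and horizon. Take a hole of small radius $\eps$ and a
sufficiently fine time step, with the velocity noise per unit time held
fixed. In an episode of fixed duration, the entry probability is of order
$\eps$ with no fence. With \textbf{any incomplete fence} it is at least of
order $\eps^{1-\kappa}$ for some $\kappa>0$, even if the channel is narrow
and hidden. For the half ring facing the start it is $\eps^{5/6}$ up to
logarithmic factors. With a long horizon \textbf{the defect approaches its
maximum, one}: for every $a\in(0,1)$ there is an instrument whose entry
probability is $0$ for the closed ring, at most $a$ with no ring, and at least
$1-a$ for all $\gamma\in[a,2\pi-a]$. We also give an explicit violation of
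monotonicity for the original plant and radii, with a unit start box and a
horizon of $33$ steps.
\end{abstract}

\section{Introduction}

A code world model is a program, written by a language model, that a planner
uses as its simulator \citep{lehrach}. The program is accepted if it agrees
with a sample of random rollouts, so what acceptance means depends on where
those rollouts go \citep{omitted}. \citet{enclosed} studies this dependence
on a ring that stops a randomly thrusted particle on contact. A closed ring
hides its interior from the gate. A channel of angle $\gamma$ exposes the
interior with some probability $\rint(\gamma)$ per rollout, and at
$\gamma=2\pi$ the ring is gone.

That paper singles out two natural properties: \textbf{M1}, that $\rint$ is
nondecreasing, and the weaker \textbf{M2}, that
$\rint(\gamma)\le\rint(2\pi)$. Its Corollary~2 proves them up to an error:
\begin{equation}\label{eq:defect}
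\rint(\gamma_1)-\rint(\gamma_2)\le f(\gamma_1)
\qquad(\gamma_1<\gamma_2).
\end{equation}
The \emph{funnel mass} $f$ is the probability of a first entry that comes
after a contact. At the default parameters the measured mass is below
$10^{-3}$, and no violation of M1 was observed. An a priori bound on $f$ is
stated as open there (Remark~5 and Section~11.2).

Why might a fence help? A particle in flight has essentially one chance to
hit a small target. After a near miss its momentum carries it away. If the
near miss ends on a wall, the particle is left at rest close to the target
and tries again at a smaller scale. We show that every intermediate scale
contributes about as much as the direct shot, and that these contributions
compound.

We keep the original update rule, freeze semantics and gate policy, and vary
the hole radius $\eps$, the time step and the horizon. The gain is tied to the
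time step so that the velocity noise per unit time stays fixed
(Section~\ref{sec:instrument}). In items 2--4 below, the time step is
sufficiently small given $\eps$. In particular, steps are much shorter than
both the hole's radius and the ring's thickness.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{M1 and M2 fail on the default ring at a shorter horizon}
(Section~\ref{sec:first}). With the original plant and radii, a unit start
box and $33$ steps, $\rint(3.1)>\rint(2\pi)$.
\item \textbf{Every incomplete fence gains a power of the hole radius}
(Section~\ref{sec:theory}). At fixed duration, for each $\gamma\in(0,2\pi)$
and every channel orientation, $\rint(\gamma)/\rint(2\pi)$ grows at least
like $\eps^{-\kappa}$ for some $\kappa>0$.
\item \textbf{The defect can be arbitrarily close to one}
(Section~\ref{sec:horizon}). At long horizons the curve $\rint$ approaches
the indicator function of $(0,2\pi)$. With $\gamma_2=2\pi$, both sides
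of~\eqref{eq:defect} then approach $1$.
\item \textbf{The facing half ring has exponent $5/6$}
(Section~\ref{sec:half}). At fixed duration we prove lower and upper bounds
that match up to logarithmic factors. The gain over no fence is
$\eps^{-1/6}$, up to the same factors.
\end{enumerate}

For a practitioner, the consequence is that deleting an obstacle from a model
need not give a conservative estimate of the risk behind it.

\section{The instrument: a ring with a small hole}
\label{sec:instrument}

Put the center of the ring at the origin and write $\D_r=\{|p|<r\}$. The
plant has time step $\delta$, drag $\lambda>0$ and gain $g$, with
$\beta=1-\lambda\delta>0$. From a state $(p,v)$, the gate draws an independent
uniform unit vector $u$ and proposes
\[
v'=\beta v+g\delta u,\qquad p'=p+\delta v'.
\]
If $p'$ lies in the mode, the step is a \emph{contact} and the new state is
$(p,0)$. Otherwise the new state is $(p',v')$. A trajectory run without any
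mode is called \emph{free}. From a start at rest, all proposed steps have
length at most $\Delta=g\delta/\lambda$.

The mode $A(\gamma)$ is the annulus $\{\eps\le|p|\le R\}$ with an open sector
of angle $\gamma$ removed, and $A(2\pi)$ is empty. The particle starts at
rest, with a position law supported in a compact subset of $\{|p|>R\}$. The
probability of landing in $\D_\eps$ within $h$ steps is
$\rint(\gamma)=d(\gamma)+f(\gamma)$, where $d$ counts first entries with no
earlier contact. Such an entry is also an entry of the free trajectory, so
\begin{equation}\label{eq:direct}
d(\gamma)\le\rint(2\pi).
\end{equation}

\paragraph{The family.} Fix $\lambda$, $R$, the start law and a noise level
$\sigma>0$, and set $g=\sigma\sqrt{2/\delta}$. The remaining parameters are
$\eps$, $\delta$ and the duration $T$, with $h=\lfloor T/\delta\rfloor$. The
defaults of \citet{enclosed} are the member with $\lambda=0.3$, $R=5$,
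$\sigma^2=0.45$, $\eps=3.5$, $\delta=0.1$ and $h=80$.

Except in Section~\ref{sec:first}, we choose the unit of length so that
$\sigma=1$, and rotate so that the channel is $\{0<\arg p<\gamma\}$. The
channel's orientation then only rotates the start law. We fix $a\in(0,1)$ and
consider $\gamma\in[a,2\pi-a]$.

Constants $c,C>0$ may change from line to line, but never depend on $\eps$ or
$\delta$. The phrase ``for small $\delta$'' and the symbol $o(1)$ refer to
$\delta\to0$ with the other scales, such as $\eps$, held fixed. We index
states by the time $t=k\delta$ and round deterministic times to multiples of
$\delta$.

\paragraph{Removing the hole from the dynamics.} Let $W$ be the closed disc
of radius $R$ minus the open channel sector, so that
$A(\gamma)=W\setminus\D_\eps$. Call the dynamics with mode $W$ \emph{solid}.
They do not depend on $\eps$, and they agree with the true dynamics until the
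first proposal in $\D_\eps$. Thus a visit of the solid trajectory to $\D_\eps$
implies an entry. Conversely, if $\Delta\le\eps$, an entry implies a visit of
the solid trajectory to $\D_{2\eps}$.

\paragraph{Speed.} Put $B^\delta(t)=\sqrt{2\delta}\sum_{k\le t/\delta}u_k$.
For a trajectory started at rest, let the \emph{age} $\alpha(t)$ be the time
since its latest contact, or since the start if there was none. The velocity
$v(t)$ is a sum of the increments of $B^\delta$ over $(t-\alpha(t),t]$, with
weights that increase to $1$. Summation by parts gives, whatever the mode,
\begin{equation}\label{eq:speed}
|v(t)|\le\max_{t-\alpha(t)\le t'\le t}|B^\delta(t)-B^\delta(t')|.
\end{equation}
Since $\E|B^\delta(t)|^2\le2t$, Doob's inequality yields
\begin{equation}\label{eq:doob}
\Pp\Big(\max_{t'\le t}|v(t')|>m\sqrt t\Big)\le 8/m^2 .
\end{equation}

\paragraph{Scaling.} Dividing positions by $\rho$, times by $\rho^{2/3}$ and
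velocities by $\rho^{1/3}$ gives exactly the same model, with step
$\delta\rho^{-2/3}$, drag $\lambda\rho^{2/3}$ and outer radius $R/\rho$.

\paragraph{The free limit.} Let $\delta\to0$ while the initial state and the
drag converge. By the theorems of Donsker and Skorokhod, we may assume that
$B^\delta$ converges locally uniformly, almost surely, to a standard planar
Brownian motion $B$. The free position and velocity then converge in the same
sense to the solution of
\begin{equation}\label{eq:limit}
dP=V\,dt,\qquad dV=-\lambda V\,dt+dB .
\end{equation}
By Fatou's lemma, an event of the limit that survives small uniform
perturbations gives a lower bound on the discrete probability, up to $o(1)$.
A closed event gives an upper bound. Passing to subsequences makes these
bounds uniform over compact sets of parameters. We use this transfer only for
free motion, and never need a limit of the dynamics with contacts.

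\section{A first violation: the default ring at a shorter horizon}
\label{sec:first}

In \citet{enclosed} the start is uniform in a box at distance $12$ from the
center. The size of the box is not printed there. We use half-width $1/2$,
the value given for the cart instrument in \citet{omitted}.

\begin{proposition}[an explicit violation]\label{prop:first}
Take $g=3$, $\lambda=0.3$, $\delta=0.1$, $\eps=3.5$, $R=5$ and $h=33$. Let
the start be uniform on $[-12.5,-11.5]\times[-0.5,0.5]$, with the channel
centered on the negative $x$-axis. Then $d(3.1)=\rint(2\pi)$ and $f(3.1)>0$.
Hence $\rint(3.1)>\rint(2\pi)$.
\end{proposition}

\begin{proof}
A free trajectory has $p_k-p_0=\sum_{j=1}^k\omega_ju_{k+1-j}$, where
$\omega_j=1-0.97^j$. Its displacement is at most
$L_k=\sum_{j\le k}\omega_j$. To four decimals,
\[
L_{30}=10.6326,\qquad L_{31}=11.2436,\qquad L_{32}=11.8663 .
\]
The mode $A=A(3.1)$ consists of the points of the annulus with
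$x\ge-|y|\cot1.55$, and $0.0207<\cot1.55<0.0208$. In particular $x\ge-0.104$
on $A$.

\emph{No free entry is blocked.} The squared distance from $(x,y)\in A$ to
the start box is $(x+11.5)^2+(|y|-0.5)_+^2$. If $|y|<3.495$, then
$x^2+y^2\ge3.5^2$ forces $x>0.18$, and the squared distance is at least
\[
x^2+y^2+23x+132.25-|y|>145>L_{32}^2 .
\]
If $|y|\ge3.495$, it is at least
$(11.5-0.0208|y|)^2+(|y|-0.5)^2>11.81^2$.

So a free trajectory that lands in $A$ before step $33$ does so at step $32$,
with $|p_{32}-p_0|>11.81$ and $|y_{32}|\ge3.495$. By symmetry take $y_{32}>0$.
The unit vector $e$ along $p_{32}-p_0$ satisfies $e_y>0.252$ and
\[
\sum_{j=1}^{32}\omega_j|u_{33-j}-e|^2=2\big(L_{32}-|p_{32}-p_0|\big)<0.114 .
\]
Since $\omega_j\ge0.03\,j\,0.97^j$, we have
$\sum_j0.97^{2j}/\omega_j\le\log(1/0.03)/0.03<117$. The next free step is
$0.03u_{33}+0.03\sum_{j=1}^{32}0.97^ju_{33-j}$. By Cauchy--Schwarz, its
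vertical component is at least
\[
0.97\,\omega_{32}\,e_y-0.03-0.03\sqrt{117\cdot0.114}>0.152-0.03-0.11 .
\]
Thus $y_{33}>3.5$, and the trajectory does not enter at step $33$. Every free
first entry is therefore direct.

\emph{Some entries are gained.} Start at $(-11.5,0.5)$ and thrust $32$ times
in the direction $(221,60)/229$. To three decimals, $|p_{30}|=3.512$,
$p_{31}=(-0.649,3.446)$ and $|p_{31}|=3.507$. The first $31$ landings have
$x<-0.6$, so they avoid $A$. They avoid the hole because the norm is convex
along the ray. The next proposal is $(-0.048,3.609)$, in the interior of $A$,
and the particle stops at $p_{31}$. A final thrust toward the center moves it
by $0.03$, into the hole. All these inequalities are strict, so they persist
on a set of starts and actions of positive probability.
\end{proof}

This violation rests on very unlikely action sequences. The following
sections show how large a violation can be.

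\section{Theory: every stop is a new chance to aim}
\label{sec:theory}

We first show that a stopped particle can leave the wall. We then show that
its next flight can end at distance about $r$ from the center with
probability at least of order $r$. Finally we sum over all sequences of such
distances.

\begin{lemma}[lift-off]\label{lem:lift}
Let the mode be a nonempty closed convex set $K$, and start at rest outside
$K$. Put $D_k=\dist(p_k,K)$. There is a process $\tilde v$, distributed as one
coordinate of the free velocity started at rest, such that
$D_k-D_{k-1}\ge\delta\tilde v_k$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Let $\nu_k$ be the unit gradient of $\dist(\cdot,K)$ at $p_k$. Define
$\tilde v_0=0$ and
$\tilde v_{k+1}=\beta\tilde v_k+\sqrt{2\delta}\,\nu_k\cdot u_{k+1}$. By
isotropy this process has the stated law. We prove by induction that
\[
\nu_k\cdot v_k\ \ge\ (D_k-D_{k-1})/\delta\ \ge\ \tilde v_k ,
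\]
starting from $\nu_0\cdot v_0=\tilde v_0$. If $\nu_k\cdot v_k\ge\tilde v_k$,
the next proposal has $\nu_k\cdot v'\ge\tilde v_{k+1}$. If the proposal is
accepted, convexity of the distance gives
$\nu_{k+1}\cdot v'\ge(D_{k+1}-D_k)/\delta\ge\nu_k\cdot v'$. If it is a
contact, convexity gives $0\ge D_k+\delta\nu_k\cdot v'$. Then
$\tilde v_{k+1}<0$, while the other two terms at index $k+1$ are zero.
\end{proof}

The next two lemmas allow $R=\infty$. Their constants and their thresholds
for $\delta$ are uniform over $\gamma\in[a,2\pi-a]$, over drags in
$[0,\lambda]$, and over the stated initial states.

\begin{lemma}[aiming]\label{lem:aim}
For $b,t_0>0$ there are $c,C,r_0>0$ with the following property, for every
$r\in(0,r_0]$ and small $\delta$. Start a free trajectory with
$\dist(p,W)\ge b$ and $|p|,|v|\le1/b$. With probability at least $cr$, it lands
in $W$ by time $t_0$, its speed is at most $C$ until then, and the position
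just before its first landing in $W$ has norm in $(r/2,r)$.
\end{lemma}

\begin{proof}
We work with the limit~\eqref{eq:limit}. The admissible parameters (state,
drag and $\gamma$) form a compact set. It suffices to find constants that work
near one reference point, whose drag we call $\bar\lambda$.

Put $s=t_0/3$ and $e=(1,0)$. The open convex cone $\Gamma=\{0<\arg p<a\}$ is
disjoint from $W$. Fix $\xi\in\Gamma$. The complement of $W$ is open and
connected, so there is a smooth path $\bar P$ with the reference initial
position and velocity that avoids $W$ on $[0,s]$ and equals $(2s-t)\xi$ on
$[s,3s]$. It solves~\eqref{eq:limit} with the driving path
\[
\bar B(t)=\bar P'(t)-\bar P'(0)+\bar\lambda(\bar P(t)-\bar P(0)).
\]
On $[0,3s]$ write
\[
B(t)=\bar B(t)+N(t)+Zte,\qquad Z=\frac{B_1(3s)-\bar B_1(3s)}{3s}.
\]
By the Brownian bridge decomposition, $Z$ is a nondegenerate Gaussian
independent of $N$, and $\Pp(\|N\|_\infty<\theta)>0$ for every $\theta>0$. By
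linearity, $P(t)=\tilde P(t)+Z\psi(t)e$, where $\tilde P$ does not depend on
$Z$ and $\psi$ is the response from rest to a unit constant force. On
$[s,3s]$ we have $0<\psi_-\le\psi\le\psi_+$, uniformly in the drag.

Suppose that $|Z|\le z_0$, that $\|N\|_\infty<\theta$, and that the parameters
are within $\theta$ of the reference point. For small $z_0$ and $\theta$,
continuity gives the following.
\begin{itemize}
\item $P$ avoids $W$ on $[0,s]$, and $|V|<C$ on $[0,3s]$.
\item $-V\in\Gamma$ on $[s,3s]$.
\item $P_2$ has exactly one zero $t_*$ in $(s,3s)$.
\end{itemize}
The time $t_*$ does not depend on $Z$. As $\theta\to0$, we have $t_*\to2s$ and
$\tilde P_1(t_*)\to0$. Keep $z_0$ fixed and decrease $\theta$ until
$|\tilde P_1(t_*)|\le z_0\psi_-/2$. Put $r_0=\min(z_0\psi_-/2,R/2)$.

Given such an $N$, the values of $Z$ for which $P_1(t_*)\in(r/2,r)$ form an
interval of length at least $r/(2\psi_+)$ inside $[-z_0,z_0]$. So all the
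conditions above, together with $P_1(t_*)\in(r/2,r)$, hold with probability at
least $cr$.

On this event, $P(t)\in P(t_*)+\Gamma\subset\Gamma$ for $s\le t<t_*$. Just
after $t_*$ the path is in the interior of $W$. Hence the required description
of the first landing holds for every sufficiently close discrete trajectory
and nearby $\gamma$. The bound transfers, with $c$ halved.
\end{proof}

\begin{lemma}[restart]\label{lem:restart}
For $b,t_0>0$ there are $t_1\in(0,t_0)$ and $c,C,r_0>0$ with the following
property, for every $r\in(0,r_0]$ and small $\delta$. Start the solid dynamics
at rest at $p\notin W$ with $b\le|p|\le1/b$, and let $\tau$ be the first
contact after time $t_1$. Then
\[
\Pp\Big(\tau\le t_0,\ \ r/2<|p(\tau)|<r,\ \ \max_{t\le\tau}|v(t)|\le C\Big)
\ge cr .
\]
\end{lemma}

\begin{proof}
Choose $b'>0$, depending only on $a$ and $b$, so that the closed disc of
radius $2b'$ about $p$ subtends an angle less than $a$ at the origin. This
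disc meets at most one of the two rays bounding the channel. Its intersection
$K$ with $W$ is therefore convex or empty. Choose $t_1\le t_0/2$ with
$8t_1^{3/2}\le b'$, and run the dynamics with mode $K$ until time $t_1$.

By~\eqref{eq:doob}, with probability at least $7/8$ the speed stays at most
$8\sqrt{t_1}$. The particle then moves at most $b'$, all proposals lie in the
disc, and the trajectory is also the solid one. If $K$ is nonempty,
Lemma~\ref{lem:lift} bounds $\dist(p(t_1),K)$ below by a variable that is
asymptotically a centered Gaussian with variance bounded away from zero. This
variable exceeds a suitable constant $b''>0$ with probability at least $3/8$.

Thus, with probability at least $1/4$, the state at time $t_1$ is bounded and
$\dist(p(t_1),W)\ge\min(b',b'')$. Apply Lemma~\ref{lem:aim} from that state,
with duration $t_0/2$.
\end{proof}

\begin{proposition}[the cascade]\label{prop:cascade}
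For $b,t_0>0$ there are $\kappa\in(0,1)$ and $c,C>0$ with the following
property, for small $\eps$ and then small $\delta$, uniformly in
$\gamma\in[a,2\pi-a]$. From every state at rest with $p\notin W$ and
$|p|\le1/b$, with probability at least $c\eps^{1-\kappa}$, the solid trajectory
visits $\D_\eps$ by time $t_0$ and has speed at most $C$ until then.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:restart} with infinite outer radius, with $1/2$ in place
of $b$, and with duration $1$. Call its constants $t_1,c_1,C_1,r_0$, where we
may take $c_1<1$. Put $q=\min(r_0,1/2)$. Choose $\rho_0\le1$ such that
\[
(C_1+2)\rho_0<R,\qquad \rho_0^{2/3}/(1-q^{2/3})\le t_0/2 .
\]
Write $S(\rho)=\{\rho/2<|p|\le\rho\}$. A \emph{stage at scale $\rho$} starts
at rest in $S(\rho)$, runs for time $t_1\rho^{2/3}$, and then continues until
the next contact. Let $\rho\le\rho_0$ and $i\ge1$. By scaling, with probability
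at least $c_1q^i$ the stage ends in $S(q^i\rho)$, lasts at most $\rho^{2/3}$,
and has speed at most $C_1$. On this event all proposals have norm below $R$,
so the use of an infinite outer radius is legitimate.

Suppose that the initial norm is $\rho\in[\eps,\rho_0]$. Let $J\ge1$ be the
least integer with $q^J\rho<\eps$, so that $q^J\ge q\eps$. For each composition
$J=i_1+\dots+i_k$ into positive integers, consider the event that $k$
consecutive stages end, with the above bounds, in
\[
S(q^{i_1}\rho),\quad S(q^{i_1+i_2}\rho),\quad\dots,\quad S(q^J\rho).
\]
By the strong Markov property it has probability at least $c_1^kq^J$. It
implies a visit to $\D_\eps$ by time $t_0/2$.

These events are disjoint. Indeed, at the first index where two compositions
differ, they require the same stage to end in disjoint annuli. Their total
probability is therefore at least
\[
q^J\sum_{k=1}^J\binom{J-1}{k-1}c_1^k
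=\frac{c_1}{1+c_1}\,(q^J)^{1-\kappa}\ge c\eps^{1-\kappa},
\qquad \kappa=\frac{\log(1+c_1)}{\log(1/q)}\in(0,1).
\]
For fixed $\eps$, only finitely many ratios $q^i$ occur, and all rescaled time
steps are at most $\delta\eps^{-2/3}$. So one threshold for $\delta$ suffices.

If $|p|<\eps$ there is nothing to prove. If $|p|>\rho_0$, first apply
Lemma~\ref{lem:restart} with the actual $R$, duration $t_0/2$ and a fixed small
$r\le\rho_0$. This costs a constant factor.
\end{proof}

\begin{lemma}[the rate with no fence]\label{lem:free}
There is a constant $C$, independent of $T$, such that
$\rint(2\pi)\le C\eps\log(2+T)$ for $\eps\le R/4$ and small $\delta$.
\end{lemma}

\begin{proof}
Condition on the start $p_0$. If the limit path meets the closure of
$\D_\eps$, it has length at least $\eps$ inside $\D_{2\eps}$. This closed
event therefore has probability at most
\[
\eps^{-1}\int_0^T\E\big[\,|V(t)|\,;\ |P(t)|<2\eps\big]\,dt .
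\]
Each coordinate of $P(t)$ has variance
$s_t^2=\lambda^{-2}\int_0^t(1-e^{-\lambda t'})^2dt'\asymp\min(t^3,t)$, and
$V(t)$ is centered with bounded variance. Gaussian regression gives
$\E[\,|V(t)|\mid P(t)=p\,]\le C(1+|p-p_0|/s_t)$. Since $|p-p_0|\ge R/2$ on
$\D_{2\eps}$, the integrand is at most
$C\eps^2s_t^{-2}e^{-c/s_t^2}\le C\eps^2/(1+t)$.
\end{proof}

\begin{theorem}[every incomplete fence gains a power]\label{thm:power}
Fix $T>0$ and $a\in(0,1)$. There are $\kappa,c,C>0$ such that, for small $\eps$
and then small $\delta$,
\[
c\eps\le\rint(2\pi)\le C\eps,\qquad
\rint(\gamma)\ge f(\gamma)\ge c\eps^{1-\kappa}
\]
for all $\gamma\in[a,2\pi-a]$ and every channel orientation.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:aim} with $r=\eps$ gives the lower bound for the free
trajectory, and Lemma~\ref{lem:free} gives the upper bound.
Proposition~\ref{prop:cascade} gives $\rint(\gamma)\ge c\eps^{1-\kappa}$.
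By~\eqref{eq:direct}, direct entries account for at most $C\eps$ of this.
\end{proof}

\begin{corollary}[a certified blind model need not be conservative]
Fix $T>0$, $\gamma\in(0,2\pi)$, a gate size $N$ and a factor $\Lambda$. For a
sufficiently distant start and suitable $\eps,\delta$, the model that omits the
ring passes the gate with probability at least $0.99$, and underestimates the
gate policy's entry probability by a factor of at least $\Lambda$.
\end{corollary}

\begin{proof}
By~\eqref{eq:doob}, a distant start makes the contact probability at most
$0.01/N$, uniformly in $\eps$ and $\delta$. The blind model is exact on
rollouts without a contact, and it predicts $\rint(2\pi)$. Now apply
Theorem~\ref{thm:power}.
\end{proof}

\section{Horizon as the amplifier: the defect approaches one}
\label{sec:horizon}

With drag, the particle diffuses at large scales and returns to the ring about
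$\log T$ times. We choose $T$ so that these returns are enough for the cascade
but too few for the direct shot.

\begin{lemma}[return to the wall]\label{lem:return}
For every bounded set $\mathcal C$ of states there is a constant $C$ with the
following property, for each integer $n\ge2$ and small $\delta$. From every
state of $\mathcal C$ with $p\notin W$, and for every $\gamma\in[a,2\pi-a]$, the
probability that the solid trajectory has no contact by time $n$ is at most
$C/\log n$.
\end{lemma}

\begin{proof}
Let $G$ be the open set of states with $0<|p|<R$, $-a<\arg p<0$ and $|v|<1$.
If the free trajectory visits $G$, the solid one has had a contact. Enlarge
$\mathcal C$ to a compact set containing $G$. Put $X_j=(P(j),V(j))$. It
suffices to bound
\[
\chi=\sup_{z\in\mathcal C}\Pp_z(X_1,\dots,X_n\notin G).
\]
We have $X_{j+1}=\Phi X_j+\zeta_j$, where $\Phi$ is invertible and the
$\zeta_j$ are independent centered Gaussians with a positive definite
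covariance $\Sigma$. The covariance $\Sigma+\Phi\Sigma\Phi^{\mathsf T}$ of $X_2$
strictly dominates $\Sigma$. So the density of $X_1$ from any point of
$\mathcal C$ is at most $C$ times the density of $X_2$ from any other. By the
Markov property,
\[
\inf_{z\in G}\Pp_z(X_2,\dots,X_{n+1}\notin G)\ge\chi/C .
\]
Start the chain at $0$. The covariance of $X_j$ dominates $\Sigma$. Its
determinant is at most $Cj^2$, since the two position variances are $O(j)$ and
the two velocity variances are bounded. Hence $\Pp_0(X_j\in G)\ge c/j$.

At most two of the events
$\{X_j\in G;\ X_{j+2},\dots,X_{j+n+1}\notin G\}$, $1\le j\le n$, can occur
together. Summing their probabilities gives $2\ge c\chi\log n$.
\end{proof}

\begin{theorem}[the largest possible defect]\label{thm:max}
Fix any drag, noise level, outer radius and start law as in
Section~\ref{sec:instrument}. For every $a\in(0,1)$ there are $\eps,\delta,h$,
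with $\Delta<\min(\eps,R-\eps)$, such that
\[
\rint(0)=0,\qquad \rint(2\pi)\le a,\qquad
\rint(\gamma)\ge f(\gamma)\ge1-a
\]
for all $\gamma\in[a,2\pi-a]$ and every channel orientation.
\end{theorem}

\begin{proof}
Take $\kappa,c,C$ from Proposition~\ref{prop:cascade}, with $t_0=1$ and with
$1/b$ larger than $R+1$ and than the norm of every start. Set
\[
\log T=\frac1{\eps\log(1/\eps)},\qquad
k=\lceil\eps^{-1+\kappa/2}\rceil,\qquad n=\lfloor T/k\rfloor-1 .
\]
A \emph{trial} runs the solid dynamics from rest for one time unit, stopping
early if the speed exceeds $C$. The first trial begins at time $0$. Each later
trial begins at the first contact after the previous trial ends.

For small $\delta$, every trial starts with $|p|\le1/b$ and ends in a bounded
set of states that does not depend on $\eps$. Conditionally on the past, a
trial visits $\D_\eps$ with probability at least $c\eps^{1-\kappa}$. If none of
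the waits between trials exceeds $n$, then $k$ trials finish by time $T$.
Lemma~\ref{lem:return} therefore gives
\[
1-\rint(\gamma)\le(1-c\eps^{1-\kappa})^k+\frac{Ck}{\log n}
\le\exp(-c\eps^{-\kappa/2})+C\eps^{\kappa/2}\log(1/\eps).
\]
Lemma~\ref{lem:free} gives $\rint(2\pi)\le C/\log(1/\eps)$. Choose $\eps$ so that
both bounds are at most $a/2$, then choose $\delta$, and
use~\eqref{eq:direct}. Finally, $\Delta=\sqrt{2\delta}/\lambda$ tends to zero.
A step shorter than $R-\eps$ cannot cross the closed ring, so $\rint(0)=0$.
\end{proof}

\begin{corollary}[no uniform bound on the funnel mass]
Fix $\gamma\in(0,2\pi)$. If $\Psi$ is nondecreasing and
$f(\gamma)\le\Psi(\rint(2\pi))$ throughout the family, then $\Psi\ge1$ on
$(0,1]$. The same holds with $d(\gamma)$ in place of $\rint(2\pi)$. Moreover,
\eqref{eq:defect} fails somewhere in the family if its right side is multiplied
by any constant less than one.
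\end{corollary}

\begin{proof}
Let $a\to0$ in Theorem~\ref{thm:max}, and use~\eqref{eq:direct}.
\end{proof}

\section{The half ring: the exponent is $5/6$}
\label{sec:half}

At $\gamma=\pi$ the two sides of the channel lie on one line, and the normal
and tangential motions separate. This allows us to determine the exponent.
Write $p=(x,y)$. The mode $W$ is now the lower half disc. We say that the half
ring \emph{faces the start} if the start law is supported in $\{y>0\}$.

Call the dynamics with mode $\{y\le0\}$ \emph{flat}. They agree with the solid
dynamics as long as no proposal falls in $\{y\le0,\ |p|>R\}$. Each flat contact
leaves the particle at rest at a height in $(0,\Delta]$.

\subsection{Flights above a flat wall}

We use one classical estimate. For a standard real Brownian motion $B$, put
\[
Q_t(y,v)=\Pp\Big(y+vs+\int_0^sB(s')\,ds'>0\ \text{ for all }0<s\le t\Big).
\]
For $(y,v)=(0,1)$ and $(1,1)$, the quantity $t^{1/4}Q_t(y,v)$ has a finite
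positive limit as $t\to\infty$ (\citealp{goldman,gjw}; see also
\citealp[equation~(5)]{dw}). Brownian scaling gives
$Q_t(m^3y,mv)=Q_{t/m^2}(y,v)$. Hence, for $m>0$,
\begin{equation}\label{eq:persist}
Q_t(m^3,m)\le C(m^2/t)^{1/4}\quad(t>0),\qquad
Q_t(0,m)\ge c(m^2/t)^{1/4}\quad(t\ge m^2).
\end{equation}

\begin{lemma}[long flights]\label{lem:flight}
There are $c,C>0$ such that, for every $\eta\in(0,1]$ and small $\delta$, the
flat dynamics started at rest at any height in $(0,\Delta]$ satisfy
\[
c(\eta/t)^{1/4}\le\Pp\big(\text{no contact in }(\eta,\eta+t]\big)
\le C(\eta/t)^{1/4}\qquad\text{for all }t\in[\eta,1].
\]
\end{lemma}

\begin{proof}
By monotonicity in $t$, it suffices to treat $t=1$ and the finitely many values
$t=2^i\eta\le1$. Let $Y$ denote the height in the free limit. Free heights are
increasing in the initial height and in the initial vertical velocity.

\emph{Lower bound.} By Lemma~\ref{lem:lift}, the vertical velocity at time
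$\eta$ is at least $\sqrt\eta$ with probability at least $c$. So consider $Y$
started from height $0$ with velocity $\sqrt\eta$. Put
$\theta(s)=(e^{2\lambda s}-1)/(2\lambda)$. The velocity can be written as
$e^{-\lambda s}(\sqrt\eta+\hat B(\theta(s)))$ for a Brownian motion $\hat B$.
Therefore
\[
Y(s)=\int_0^{\theta(s)}(1+2\lambda z)^{-3/2}\big(\sqrt\eta+\hat B(z)\big)\,dz .
\]
The weight is positive and decreasing. Integration by parts shows that $Y>0$ on
$(0,t]$ whenever the unweighted integral is positive on $(0,\theta(t)]$. Since
$t\le\theta(t)\le Ct$, this has probability at least $c(\eta/t)^{1/4}$
by~\eqref{eq:persist}. The initial velocity is positive, so the event survives
small uniform perturbations of the velocity, and the bound transfers.

\emph{Upper bound.} Let $H=\eta^{-1/2}\max_{s\le\eta}|v(s)|$. If $j-1\le H<j$,
then at time $\eta$ the vertical velocity is at most $v_j=j\sqrt\eta$ and the
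height is at most $y_j=2j\eta^{3/2}$. Started from $(y_j,v_j)$, the limit
satisfies
\[
Y(s)+\lambda\int_0^sY=y_j+(v_j+\lambda y_j)s+\int_0^sB .
\]
So $\Pp(Y\ge0\text{ on }[0,t])\le Q_t(m^3,m)$ with $m=(2+2\lambda)j\sqrt\eta$.
This is at most $C\sqrt j\,(\eta/t)^{1/4}$. Now average over $j$.
By~\eqref{eq:doob}, $\E\sqrt{H+1}$ is bounded, and the probability of large $j$
tends to zero uniformly in $\delta$. Thus only finitely many of these bounds
need to be transferred.
\end{proof}

Let $\Y$ be the $\sigma$-field generated by the initial state and all vertical
components of the thrusts. The heights and contact times of the flat dynamics
are $\Y$-measurable. Given $\Y$, the horizontal thrust components $u_k^x$ have
known absolute values and independent fair signs.

\begin{lemma}[a flight spreads the horizontal position]\label{lem:spread}
Fix $\ell\in(0,1]$. Let $t'<t''$ be $\Y$-measurable times, where $t'$ is $0$ or
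a contact time. Consider the event that $t''\le T+1$ and that $(t',t'']$
contains a contact-free interval of length $\ell$. On this event, outside a
$\Y$-event of probability $o(1)$, the conditional distribution function of
$x(t'')-x(t')$ given $\Y$ is uniformly within $o(1)$ of a Gaussian one with
variance in $[c\ell^3,C]$. The mean is zero if the state at $t'$ is at rest.
The constants do not depend on $\ell$.
\end{lemma}

\begin{proof}
The increment is a $\Y$-measurable term, due to the velocity at $t'$, plus
\[
\sum_{t'<k\delta\le t''}\frac{1-\beta^{n_k}}{\lambda}\,\sqrt{2\delta}\,u_k^x .
\]
Here $n_k$ is the number of consecutive contact-free steps starting with step
$k$, counted up to $t''$. The weights $(1-\beta^{n_k})/\lambda$ are at most
$1/\lambda$, and are at least $c\ell$ on the first half of the contact-free
interval. By Kolmogorov's inequality, with probability $1-o(1)$ the sum
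$2\delta\sum_{k\le t/\delta}(u_k^x)^2$ is within $\delta^{1/4}$ of $t$ for all
$t\le T+1$. This gives the variance bounds. The summands are conditionally
independent, centered and $O(\sqrt\delta)$, so the Berry--Esseen theorem
applies.
\end{proof}

\subsection{Matching bounds}

\begin{theorem}[the half ring]\label{thm:half}
Fix $T>0$ and let the half ring face the start. There are $c,C>0$ such that,
for small $\eps$ and then small $\delta$,
\[
c\,\eps^{5/6}\le f(\pi)\le\rint(\pi)\le C\,\eps^{5/6}\log^{10}(1/\eps).
\]
\end{theorem}

Throughout the proof, $\eta=\eps^{2/3}$. This is the time needed to move a
distance of order $\eps$ from rest. The exponent arises as
$\eps\,\eta^{-1/4}=\eps^{5/6}$.

\begin{proof}[Proof of the lower bound]
Run the flat dynamics. Let $\tau_0$ be the first contact, and let $\tau_{i+1}$
be the first contact after $\tau_i+\eta$. With probability at least $c$, the
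limiting height stays close to a smooth path that is positive until $T/4$ and
negative at $T/2$. Hence $\Pp(T/4\le\tau_0\le T/2)\ge c$. The next three
paragraphs are conditional on this event.

Choose a constant $t_1\le\min(1,T/2)$ with $9t_1^{3/2}\le R/4$.
By~\eqref{eq:doob}, with probability at least $0.9$ the particle moves at most
$R/4$ during $[\tau_0,\tau_0+t_1]$.

Integrating the upper bound of Lemma~\ref{lem:flight} gives
$\E\min(\tau_{i+1}-\tau_i,1)\le C\eta^{1/4}$. Put
$n=\lfloor c_0\eta^{-1/4}\rfloor$, with $c_0$ a small constant. By Markov's
inequality, $\tau_n-\tau_0<t_1$ with probability at least $0.9$.

Next we show that these contacts are spread out. Let $1\le i<j\le n$ and
$m=j-i$, so that $m\eta\le1$. By Lemma~\ref{lem:flight}, each of the $m$ cycles
between $\tau_i$ and $\tau_j$ has conditional probability at least $cm^{-1/4}$
of containing a contact-free interval of length $m\eta$.
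Lemma~\ref{lem:spread} then gives
\[
\Pp\big(\tau_j\le T,\ |x(\tau_j)-x(\tau_i)|\le\eps\big)
\le e^{-cm^{3/4}}+Cm^{-3/2}+o(1).
\]
The first two terms are summable in $m$. Let $\Pi$ count the ordered pairs
$(i,j)\in\{1,\dots,n\}^2$ with $\tau_i,\tau_j\le T$ and
$|x(\tau_j)-x(\tau_i)|\le\eps$. Then $\E\Pi\le Cn$, so $\Pi\le10Cn$ with
probability at least $0.9$.

Removing the conditioning, the following event $F$ has probability at least
$c$:
\[
T/4\le\tau_0\le T/2,\qquad\tau_n\le T,\qquad
\max_{\tau_0\le t\le\tau_n}|x(t)-x(\tau_0)|\le R/4,\qquad\Pi\le10Cn .
\]
Let $U$ be the union of the $n$ intervals
$\{z:|z+x(\tau_i)-x(\tau_0)|<\eps/2\}$, $1\le i\le n$. On $F$ we have
$U\subset[-R/2,R/2]$. Cauchy--Schwarz, applied to the sum of the indicators of
these intervals, gives $|U|\ge(n\eps)^2/(\eps\Pi)\ge cn\eps$.

Both $F$ and $U$ are determined by $\Y$ and the horizontal signs after
$\tau_0$. Given $\Y$, the position $x(\tau_0)$ is independent of those signs. By
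Lemma~\ref{lem:spread}, on $F$ it is asymptotically Gaussian, with bounded mean
and with variance in $[c,C]$. Since $U$ is a union of $n$ intervals,
\[
\Pp\big(F,\ x(\tau_0)\in U\big)\ge cn\eps-o(1)\ge c\eps^{5/6}.
\]
On this event some $p(\tau_i)$ has $|x|<\eps/2$ and height at most $\Delta$, so
it lies in $\D_\eps$. Every refused proposal up to then has norm at most
$3R/4+2\Delta<R$, so the solid trajectory does the same. Thus
$\rint(\pi)\ge c\eps^{5/6}$. By~\eqref{eq:direct} and Lemma~\ref{lem:free},
direct entries contribute only $O(\eps)$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Put $M=\log(1/\eps)$ and $w=M^{-2}$. Let $E$ be the event that
\[
|B^\delta(t)-B^\delta(t')|\le M\sqrt{\max(|t-t'|,\eta)}
\qquad\text{for all }t,t'\le T+1 .
\]
Apply Hoeffding's maximal inequality on each of the $O(\eta^{-2})$ intervals
with endpoints in $\eta\mathbb Z\cap[0,T+2]$. This gives
$\Pp(E^c)\le C\eta^{-2}e^{-cM^2}\le\eps$. On $E$, \eqref{eq:speed} gives
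\begin{equation}\label{eq:age}
|v(t)|\le M\sqrt{\max(\alpha(t),\eta)}\le CM .
\end{equation}

\emph{Reduction to a flat wall.} Suppose that $E$ holds and that the solid
trajectory is in $\D_{2\eps}$ at a time $t_*\le T$. It moves at most
$CMw<R/2$ in time $3w$. Hence $t_*>3w$, and it obeys the flat dynamics on
$[t_0,t_*]$, where $t_0$ is the multiple of $w$ with $t_*-t_0\in[2w,3w)$.

There are $O(M^2)$ choices of $t_0$. Fix one, and on the event $y(t_0)>0$
continue from $t_0$ with the flat dynamics. This trajectory also
satisfies~\eqref{eq:age} on $E$. Reset the clock so that $t_0=0$, and include
the earlier history in $\Y$. It suffices to show that $E$ and a visit to
$\D_{2\eps}$ during $[2w,3w]$ occur together with probability at most
$CM^8\eps^{5/6}$.

\emph{The horizontal coordinate.} The interval $[0,w]$ contains
$\lfloor M^2\rfloor$ consecutive blocks of length $3\ell$, where
$\ell=M^{-4}/3$. Given the past, each block contains a contact-free interval of
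length $\ell$ with probability at least $c$. Indeed, either its first third has
no contact, or Lemma~\ref{lem:flight} applies at the first contact with both
time parameters equal to $\ell$. By Lemma~\ref{lem:spread}, outside a $\Y$-event
of probability at most $(1-c)^{\lfloor M^2\rfloor}+o(1)\le\eps$,
\begin{equation}\label{eq:horizontal}
\Pp\big(|x(t)|\le CM\eps\mid\Y\big)\le CM\eps\,\ell^{-3/2}\le CM^7\eps
\qquad(w\le t\le4w).
\end{equation}

\emph{The vertical coordinate.} Let $s\le w/4$. Cover the contacts in $[0,4w]$
greedily by intervals of length $s$, each starting at a contact. By
Lemma~\ref{lem:flight}, each interval has conditional probability at least
$cs^{1/4}$ of being the last. Their expected number is therefore at most
$Cs^{-1/4}$. For any mesh $m\le s$, it follows that
\begin{equation}\label{eq:count}
\sum_{t\in m\mathbb Z\cap[w,4w]}\Pp\big(\text{a contact in }[t-4s,t]\big)
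\le C(s/m)\,s^{-1/4}.
\end{equation}
Also, the free height after time $s$ is a constant plus an asymptotically
Gaussian variable with variance at least $cs^3$. Conditionally on the past at
time $t-s$, therefore,
\begin{equation}\label{eq:vertical}
\Pp\big(\text{no contact in }(t-s,t],\ \ y(t)\le CM\eps\big)
\le CM\eps\,s^{-3/2}.
\end{equation}

\emph{Splitting by age.} Suppose that $E$ holds and that $|p(t_*)|<2\eps$ for
some $t_*\in[2w,3w]$. In each of three cases we find a grid time $t$ at which
$|x(t)|\le CM\eps$ and a specified $\Y$-event occurs.
\begin{enumerate}
\item $\alpha(t_*)\le2\eta$. Round $t_*$ up to $t\in\eta\mathbb Z$.
By~\eqref{eq:age}, $|x(t)|\le4M\eps$, and there is a contact in $[t-4\eta,t]$.
By~\eqref{eq:count}, the probabilities of these contact events sum to at most
$C\eta^{-1/4}$.
\item $2s<\alpha(t_*)\le4s$, where $s=2^i\eta\le w/4$ and $i\ge0$. Round $t_*$
down to a multiple $t$ of $m=\eps/\sqrt s\le s$. By~\eqref{eq:age},
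$|p(t)|\le4M\eps$. There is a contact in $[t-4s,t-s]$, there is none in
$(t-s,t]$, and $y(t)\le4M\eps$. By~\eqref{eq:count} and~\eqref{eq:vertical}, the
probabilities of these $\Y$-events sum over $t$ to at most $CMs^{-1/4}$.
Summing over $s$ gives $CM\eta^{-1/4}$.
\item $\alpha(t_*)>w/2$. Round $t_*$ down to $t\in\eps\mathbb Z$. Then
$|p(t)|\le CM\eps$ and there is no contact in $(t-w/4,t]$.
By~\eqref{eq:vertical}, the probabilities of the corresponding $\Y$-events sum
to at most $C(w/\eps)M\eps\,w^{-3/2}=CM^2$.
\end{enumerate}
These cases cover all ages, and their sums total at most $CM\eta^{-1/4}$.
Multiplying by~\eqref{eq:horizontal} and adding the exceptional probability
$\eps$ gives $CM^8\eps\,\eta^{-1/4}=CM^8\eps^{5/6}$, as required.
\end{proof}

\section{Related work}

\paragraph{Sampling gates.} The instrument, the split $\rint=d+f$ and the
question are due to \citet{enclosed}. That paper reports individual action
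sequences that enter at one width and fail at a larger one. It also identifies
rescue by freezing as an obstacle to proving M1. These observations rule out a
pathwise ordering, but not an ordering of the probabilities. Two devices used
above have counterparts there: steering with a single random coordinate, and
conditioning so that only independent signs remain.

\paragraph{Random acceleration at a wall.} The persistence exponent $1/4$ comes
from the work of \citet{mckean}, \citet{goldman} and \citet{sinai}, and
\citet{gjw} treat general initial states. The closest probabilistic work is
\citet{bertoin}, who constructs the one-dimensional Langevin process that loses
all its velocity at a wall. He shows that its contact times have dimension
$1/4$ and that its excursion heights have tail exponent $1/6$. The gain in
Theorem~\ref{thm:half} inherits its exponent from this one-dimensional
picture. What is added here is the planar hitting estimate for the discrete
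freeze rule, and the cascade for general angles. The last-visit count in
Lemma~\ref{lem:return} follows \citet{de}.

\paragraph{Walls that concentrate particles.} Funnels concentrate swimming
bacteria in experiments \citep{galajda}, and wedges trap self-propelled rods in
simulations \citep{kaiser}. Fast diffusion along a boundary can shorten a
search \citep{calandre}. So the idea that walls can help is familiar in
physics. The results here concern a single particle whose only interaction
with the wall is to stop, and they also cover convex walls ($\gamma\ge\pi$),
which have no funnel shape.

\section{Limitations}

\paragraph{The default horizon.} We do not decide M1 or M2 for the single
default instrument with $h=80$, and the results are consistent with the small
defect measured there. They show that a proof for that instrument has to use
its numerical parameters, including the horizon.

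\paragraph{Size of the examples.} The duration in Theorem~\ref{thm:max} is
nearly exponential in $1/\eps$. Theorems~\ref{thm:power} and~\ref{thm:half} hold
at any fixed duration. The thresholds for $\delta$ and the exponent $\kappa$
come from compactness and are not explicit.

\paragraph{Other angles.} We determine the exponent of an incomplete fence only
at $\gamma=\pi$. For the other angles we prove that there is a power gain, and
its exact size is open.

\section{Conclusion}

The funnel defect cannot be removed from the monotonicity statement, and across
the instrument family it is not a small correction. For a small hole and a
fine time step, almost all entries come after a contact, and a fence with any
fixed opening produces far more entries than no fence. A freeze mode blocks
some paths, but it also removes the momentum that would have carried a near
miss away. A bound on what a gate or a deployed system can reach has to account
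for both effects.

\end{document}
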